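# Stealthy Removal and the Price of Secrecy for Hard-Decision Latent Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Fang, Wang and Chang showed that a latent watermark read from the signs of a Gaussian starting point can be removed with much less distortion than whitenoise needs. They repaired it with a secret rotation. We ask whether a better *public* map from latents to bits would do instead and, if not, how many secret bits are needed.

We study undetectable schemes whose detector rejects once more than a fraction $p$ of its $n$ extracted bits change. We assume the bits are asymptotically uncorrelated, as they are for pseudorandom codewords. For small fixed $p$ and large $n$, one black-box attack defeats every such public map with probability $1-\delta$ and distortion $O_\delta(p^{3/2}\sqrt n)$. It preserves the Gaussian distribution exactly and evaluates the map a nearly linear number of times.

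Now let $n$ equal the latent dimension $d$, and let the map be a secret choice among polynomially many public candidates, $K$ in total. For distortion $\epsilon$ between the orders $p^{3/2}\sqrt d$ and $p\sqrt d$, the attack succeeds with probability $\Omega(\min\{1,\epsilon^2/(Kp^3d)\})$. Applying one of $K$ random rotations to an undetectable, well-behaved sign-based scheme matches this bound against adversaries without detector access.

## 1 Introduction

A latent diffusion model generates an image from a Gaussian starting point in $\mathbb R^d$. Writing a pseudorandom codeword into the signs of this point gives an undetectable watermark [2, 3]. Lee et al. [1] observed that the point still reveals which signs are cheap to change. For small $p$, negating the smallest coordinates flips a fraction $p$ of the signs at distortion about $\sqrt{2\pi/3}\,p^{3/2}\sqrt d$, while whitenoise needs about $\pi p\sqrt d$. Their attack is *stealthy*, meaning that its output still looks Gaussian. Their defense hides the coordinates behind a secret $d\times d$ rotation.

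The attack relies on the boundary consisting of orthogonal hyperplanes. A designer might instead extract bits with a lattice quantizer or a neural network, whose curved boundaries might be expensive to cross many at a time. This suggests two questions. Can any public map do substantially better than the sign map? If not, how much secrecy does hiding the boundary require?

Gaussian isoperimetry says that each single boundary is often close. A removal attack needs more. Many boundaries must be close to the *same* point, they must be crossed together, and the move must be efficient and stealthy. We obtain all of this from black-box access to the map. Our attack takes noisy linear measurements of its own input, chosen to reveal almost nothing about any one of a selected set of bits. It then resamples from the posterior, which is geometrically small but leaves those bits undecided.

### Contributions

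1. For an arbitrary map, we give a stealthy attack that reproduces any fixed fraction of the expected bit flips of whitenoise. If the noise flips $wn$ bits, the squared distortion is $O(wn/d)$ times that of the noise, up to small additive errors (Theorem 1).
2. For maps with asymptotically uncorrelated bits, we show that most starting points have many undecided bits (Lemma 2). For small fixed $p$ and large $n$, this gives a stealthy attack that flips more than $pn$ bits with probability $1-\delta$ at distortion $O_\delta(p^{3/2}\sqrt n)$ (Theorem 2). Among such maps with $n=d$, the sign map is optimal up to a constant.
3. In the same setting, with $n=d$ and no detector access, we determine up to constants the tradeoff between distortion, success probability and the number of candidate boundaries (Theorem 3).

## 2 Background and Notations

Write $\gamma=\mathcal N_d(0,I)$ with $d\ge2$, $|\cdot|$ for the Euclidean norm, and $d_H$ for Hamming distance. Bits take values $\pm1$, and $G$ denotes a fresh sample from $\gamma$. As in [1], the adversary inverts images exactly and algorithms use real arithmetic.

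We use three standard facts [6, Chapter 11]. Let $f:\mathbb R^d\to[-1,1]$ be measurable, and let $\xi,W\sim\gamma$ be $\rho$-correlated with $\rho\ge0$.

- **Hermite expansion.** $\mathbb E[f(\xi)\mid W]=\sum_l\rho^lf^{(l)}(W)$, where the $f^{(l)}$ are the orthogonal Hermite components. The first is $f^{(1)}(W)=\langle v,W\rangle$ with $v=\mathbb E[f(G)G]$. Conditioning on an orthogonal projection of $W$ preserves each Hermite degree.
- **Hypercontractivity.** If $\rho^2\le1/3$, then $\|\mathbb E[f(\xi)\mid W]-\mathbb Ef\|_4\le\sqrt3\,\rho$.
- **Borell's inequality** [7]. If $f$ is $\pm1$-valued with mean zero, then $\mathbb P[f(\xi)\ne f(W)]\ge\arccos(\rho)/\pi$.

## 3 Formulation

### 3.1 Hard-Decision Schemes

A scheme with *$K$ boundaries* has public, efficiently computable maps $F_1,\dots,F_K:\mathbb R^d\to\{\pm1\}^n$ and a threshold $p$. Its secrets are a watermarking key $k$ and a uniform index $\kappa\in[K]$. A public boundary is the case $K=1$. The parameters $d,n$ are polynomially related to the security parameter, and $K$ is at most polynomial.

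We use the removal game of [1]. A probabilistic polynomial time (ppt) adversary receives a watermarked point $s$ and may request further samples. It wins if it outputs a point $y$ with $|s-y|\le\epsilon$ that the detector rejects. It cannot query the detector. The scheme is

- *indistinguishable* if its samples are computationally indistinguishable from independent samples of $\gamma$, even given $\kappa$;
- *well-behaved* if, with overwhelming probability, the detector accepts every $y$ with $d_H(F_\kappa(s),F_\kappa(y))\le pn$;
- *sharp* if a ppt algorithm given only $s$ has negligible probability of finding an accepted $y$ with $d_H(F_\kappa(s),F_\kappa(y))>pn$.

The last two properties describe the Hamming-threshold detector considered in [1]. Sharp decoders for pseudorandom codes are studied in [4].

An attack is *exactly stealthy* if its output has law $\gamma$ whenever its input does. On watermarked inputs from an indistinguishable scheme, the output of such a ppt attack is indistinguishable from $\gamma$.

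### 3.2 Decorrelated Maps

For independent $X,X'\sim\gamma$, define

$$\operatorname{cor}(F)=\frac1n\big\|\mathbb E[F(X)F(X)^{\top}]\big\|_{\mathrm F}=\frac1n\Big(\mathbb E\langle F(X),F(X')\rangle^2\Big)^{1/2}\ \ge n^{-1/2}.$$

A scheme is *decorrelated* if $\max_\kappa\operatorname{cor}(F_\kappa)\to0$. This says that unrelated latents agree on about half their bits.

The property is automatic for an indistinguishable scheme whose extracted codewords are pseudorandom for each $\kappa$. Indeed, $\operatorname{cor}(F_\kappa)^2$ is the mean of a bounded, efficiently computable statistic of two samples, so it is within a negligible amount of $1/n$.

## 4 Proposed Attack

Throughout this section, $F=(f_1,\dots,f_n)$ is measurable and the input is $x\sim\gamma$.

### 4.1 Measuring and Resampling

The attack has a noise level $\tau\in(0,1)$, an accuracy $b\in(0,1)$, and a rule for *freezing* bits. A frozen bit stays frozen. Put

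$$\eta=\frac{b^5}{27(1+\ln d)},\qquad J=\Big\lceil\frac{\ln d}{\eta}\Big\rceil,\qquad N=\Big\lceil\frac d\eta\Big\rceil .$$

1. Set $Z=\sqrt{1-\tau}\,x+\sqrt\tau\,G$, $z_0=\sqrt{1-\tau}\,Z$ and $A_0=\sqrt\tau I$.
2. For $j=0,\dots,J-1$:
   - From $N$ fresh samples of $G$, compute empirical means $\hat\mu_{i,j}$ and $\hat v_{i,j}$ estimating
   $$\mu_{i,j}=\mathbb E_G f_i(z_j+A_jG),\qquad v_{i,j}=\mathbb E_G[f_i(z_j+A_jG)\,G].$$
   - Apply the freezing rule to these estimates. Let $P_j$ project onto the orthogonal complement of $\{\hat v_{i,j}: i\text{ frozen}\}$.
   - Measure $w_j=P_j\big(\sqrt\eta\,A_j^{-1}(x-z_j)+\sqrt{1-\eta}\,G\big)$.
   - Set $z_{j+1}=z_j+\sqrt\eta\,A_jw_j$ and $A_{j+1}=A_j(I-\eta P_j)^{1/2}$.
3. Output $y=z_J+A_JG$.

This uses $JN=O(b^{-10}d\log^3d)$ evaluations of $F$ and time polynomial in $d,n,1/b$.

Let $\Sigma_j=A_jA_j^\top$, and define $\mu_{i,J}$ by the formula above. The history $\mathcal H_j$ consists of $Z$, the measurements before round $j$, and the estimates up to and including round $j$. Let $T_i$ be the round in which bit $i$ is frozen, or $J$ if it never is.

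Call bit $i$ *good* if $|\mu_{i,J}-\mu_{i,T_i}|\le b$ and, for every $j<J$,

$$|\hat\mu_{i,j}-\mu_{i,j}|\le b,\qquad |\mu_{i,j+1}-\mu_{i,j}|\le b.$$

**Lemma 1.** *For any freezing rule:*

*(a) Given $\mathcal H_j$, the input has law $\mathcal N(z_j,\Sigma_j)$. Hence the attack is exactly stealthy, and each $(\mu_{i,j})_j$ is a martingale.*

*(b) If $R$ bits are frozen in total, then $\operatorname{tr}\Sigma_J\le\tau\min\{R+1,d\}$.*

*(c) Each bit is good with probability at least $1-b$.*

*Proof.* (a) The claim holds for $j=0$. If it holds for $j$, then $\xi=A_j^{-1}(x-z_j)$ has conditional law $\gamma$. Gaussian conditioning gives $\xi\mid w_j\sim\mathcal N(\sqrt\eta\,w_j,I-\eta P_j)$, which is the stated update. The next estimates use fresh randomness and reveal nothing further about $x$. In particular, $x$ and $y$ are independent and identically distributed given $\mathcal H_J$.

(b) Since $\Sigma_{j+1}=\Sigma_j-\eta A_jP_jA_j^\top$, we have $\Sigma_j\preceq\tau I$ throughout. The rank of $I-P_j$ is at most $R$, so

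$$\operatorname{tr}\Sigma_{j+1}\le(1-\eta)\operatorname{tr}\Sigma_j+\eta\tau R .$$

Now use $(1-\eta)^J\le1/d$.

(c) Let $\Delta_j=\mu_{i,j+1}-\mu_{i,j}$. The measurement is a projection of a $\sqrt\eta$-correlated copy of $\xi$. The facts in Section 2 and conditional Jensen give

$$\mathbb E[\Delta_j^2\mid\mathcal H_j]\le\eta|P_jv_{i,j}|^2+\eta^2,\qquad \mathbb E\Delta_j^4\le9\eta^2 .$$

If $i$ is frozen, then $|P_jv_{i,j}|\le|v_{i,j}-\hat v_{i,j}|$, and the right side has mean square at most $d/N\le\eta$. Orthogonality of martingale increments yields $\mathbb E(\mu_{i,J}-\mu_{i,T_i})^2\le2J\eta^2$.

By Hoeffding's inequality, $\hat\mu_{i,j}$ errs by more than $b$ with probability at most $2e^{-Nb^2/2}\le16\eta^2/b^4$. By Markov's inequality and a union bound, bit $i$ fails to be good with probability at most $(2+9+16)J\eta^2/b^4\le b$. ∎

### 4.2 Comparison with Whitenoise

As a baseline, take the stealthy form of whitenoise,

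$$x'=(1-\tau)x+\sqrt{1-(1-\tau)^2}\,G .$$

Its mean squared distortion is $2\tau d$. Let $w=\mathbb E\,d_H(F(x),F(x'))/n$.

**Theorem 1.** *For every measurable $F$ and every $a\in(0,1/2]$, the attack with a suitable freezing rule satisfies*

$$\mathbb E\,d_H(F(x),F(y))\ge\big((1-a)w-3b\big)n,\qquad \mathbb E|x-y|^2\le2\tau\Big(1+\frac{(w+4b)n}{2a(1-a)}\Big).$$

*Proof.* Put $\theta=1-2a$, and freeze bit $i$ once $|\hat\mu_{i,j}|\le\theta+2b$. Fix a bit and drop its index.

Let $\psi(t)=(1-t^2)/2$, the probability that two independent signs of mean $t$ differ. The attack flips the bit with probability $\mathbb E\psi(\mu_J)$. The pair $(x,x')$ is distributed as two independent samples given $Z$, so whitenoise flips it with probability $q=\mathbb E\psi(\mu_0)$.

Let $e=\operatorname{sign}\mu_0$. Define $Y=\psi(\mu_0)$ if $T=0$, and $Y=(1-a)(1-e\mu_T)$ otherwise. Optional stopping and $1-|t|\ge\psi(t)$ give $\mathbb EY\ge(1-a)q$.

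Suppose the bit is good and $T>0$. Then $|\mu_j|>\theta+b$ for $j<T$, and each step is at most $b$. Hence $e\mu_T>\theta$, which gives $\psi(\mu_T)\ge Y$. Thus every good bit has $\psi(\mu_J)\ge Y-b$. Since $Y\le2$ always, $\mathbb E\psi(\mu_J)\ge(1-a)q-3b$.

A good frozen bit has $|\mu_T|\le\theta+3b$, so $\psi(\mu_T)\ge2a(1-a)-3b$. Concavity gives $\mathbb E\psi(\mu_T)\le q$. The bit is therefore frozen with probability at most $(q+4b)/(2a(1-a))$.

Sum over the bits, and apply Lemma 1(b) to $\mathbb E|x-y|^2=2\,\mathbb E\operatorname{tr}\Sigma_J$. ∎

For unbiased bits, Borell's inequality gives $2\tau\le\pi^2w^2$. Given $p<3/8$, take $a=1/4$ and choose $\tau$ so that $w=4p/3$. Up to the additive errors, the attack then flips $pn$ bits on average at root mean square distortion below $8p^{3/2}\sqrt n$.

### 4.3 Most Points Have Many Undecided Bits

An average number of flips does not imply likely removal. If all bits equal $\operatorname{sign}x_1$, then for small $\tau$ most values of $Z$ decide every bit. We now show that decorrelation excludes this behavior. Write

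$$\mu_i(z)=\mathbb E f_i(\sqrt{1-\tau}\,z+\sqrt\tau\,G),$$

so that $\mu_{i,0}=\mu_i(Z)$.

**Lemma 2.** *For $\tau\in(0,1)$ and $\beta\in(0,1/2)$ there is $\varrho>0$, independent of $d$ and $n$, with the following property. If $\operatorname{cor}(F)<\varrho$, then with probability at least $1-\beta$ over $Z\sim\gamma$, at least $\beta^2\sqrt\tau\,n/40$ indices satisfy $|\mu_i(Z)|<\beta$.*

*Proof.* We suppose that a noticeable set has few undecided bits, and move a particle that mostly stays near this set. Few bits can change along its path. Yet its endpoint is close to an independent Gaussian, which will contradict decorrelation.

Put $L=\tau^{-1/2}$ and $t=\beta^2\sqrt\tau/40$. Each $\mu_i$ is smooth with bounded derivatives, and Gaussian integration by parts gives $|\nabla\mu_i|\le\sqrt{2/\pi}\,L$.

Choose a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\beta/2,\beta/2]$, vanishes outside $(-\beta,\beta)$, and has $|\chi'|\le3/\beta$. Let $g(s)=\int_0^s\chi\big/\int_0^\infty\chi$. Then

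$$|g|\le1,\qquad 0\le g'\le2\chi/\beta,\qquad s\,g(s)\ge\tfrac\beta4(1-\chi(s)).\tag{1}$$

Define

$$u(z)=\frac1n\sum_i\chi(\mu_i(z)),\qquad H(z,z')=\frac1n\sum_i g(\mu_i(z))\,\mu_i(z').$$

It suffices to prove $\gamma(u\le t)\le\beta$. Suppose otherwise.

*A tilted measure.* Let $M=\ln(1/\beta)/t$ and let $\nu=e^{-Mu}\gamma/\mathcal Z$ be the normalized tilt. Then $\mathcal Z\ge\beta^2$, so $d\nu/d\gamma\le\beta^{-2}$. The relative entropy of $\nu$ with respect to $\gamma$ is $-M\,\mathbb E_\nu u-\ln\mathcal Z$. Since it is nonnegative, $\mathbb E_\nu u\le2t$.

*A flow.* Draw $(\zeta_0,V_0)\sim\nu\otimes\gamma$ and solve

$$\dot\zeta=V,\qquad \dot V=-\zeta-M\nabla u(\zeta).$$

The vector field is globally Lipschitz. The flow preserves volume and the energy $|\zeta|^2/2+Mu(\zeta)+|V|^2/2$, so it preserves $\nu\otimes\gamma$. Let $Y=\zeta_{\pi/2}$. Variation of constants gives

$$Y=V_0-M\int_0^{\pi/2}\cos(s)\nabla u(\zeta_s)\,ds,\qquad\text{so}\quad |Y-V_0|\le\Lambda:=3ML/\beta.\tag{2}$$

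*Few bits change.* At each time, $V_s$ is a standard Gaussian independent of $\zeta_s$. Differentiating along the path and using (1),

$$\frac1n\sum_i\mathbb E|g(\mu_i(Y))-g(\mu_i(\zeta_0))|\le\frac\pi2\cdot\frac2\beta\cdot\frac{2L}\pi\,\mathbb E_\nu u\le\frac\beta{10}.$$

Also by (1), $\mathbb EH(Y,Y)\ge\frac\beta4(1-2t)\ge\beta/5$. Therefore $\mathbb EH(\zeta_0,Y)\ge\beta/10$.

*Comparison with an independent point.* Let $\sigma=\beta^3/(20L)$ and put

$$Y'=Y\cos\sigma+G\sin\sigma,\qquad V'=V_0\cos\sigma+G\sin\sigma .$$

If $Y$ had law $\gamma$, differentiating along this rotation would give $\mathbb E|\mu_i(Y')-\mu_i(Y)|\le L\sigma$. Its actual law is $\nu$, so the bound becomes $\beta^{-2}L\sigma=\beta/20$. Thus $\mathbb EH(\zeta_0,Y')\ge\beta/20$.

Given $(\zeta_0,V_0)$, both $Y'$ and $V'$ are Gaussian with covariance $\sin^2\!\sigma\,I$. By (2), their means are within $\Lambda$. Their likelihood ratio therefore has second moment at most $\exp(\Lambda^2/\sin^2\sigma)$. By Cauchy–Schwarz,

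$$(\beta/20)^2\le\exp(\Lambda^2/\sin^2\sigma)\ \mathbb EH(\zeta_0,V')^2.\tag{3}$$

Finally, $V'\sim\gamma$ is independent of $\zeta_0$. For fixed $c\in[-1,1]^n$, Jensen's inequality gives

$$\mathbb E\Big(\sum_ic_i\mu_i(V')\Big)^2\le c^\top\mathbb E[FF^\top]c\le n^2\operatorname{cor}(F).$$

So $\mathbb EH(\zeta_0,V')^2\le\operatorname{cor}(F)$. This contradicts (3) for $\varrho=(\beta/20)^2\exp(-\Lambda^2/\sin^2\sigma)$. ∎

### 4.4 Removal Attack

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are $C_\delta,p_\delta>0$ such that, for every $p\in(0,p_\delta]$, the following holds for some $\varrho=\varrho(p,\delta)>0$. Let $F_1,\dots,F_m:\mathbb R^d\to\{\pm1\}^n$ satisfy $\operatorname{cor}(F_\kappa)<\varrho$. Say that $y$ defeats $F_\kappa$ if*

$$d_H(F_\kappa(x),F_\kappa(y))>pn\quad\text{and}\quad|x-y|\le C_\delta\,p\sqrt{\min\{mpn,\,d\}} .$$

*(a) There is an exactly stealthy attack whose output defeats each $F_\kappa$ with probability at least $1/2-\delta$.*

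*(b) If $m=1$, there is an exactly stealthy attack that succeeds with probability at least $1-\delta$.*

*Both run in polynomial time and evaluate each map $O_{p,\delta}(d\log^3d)$ times.*

*Proof.* Set

$$\beta=\delta/11,\qquad \sqrt\tau=120p/\beta^3,\qquad b=\beta p,\qquad r=\lceil pn/\beta\rceil .$$

Choose $p_\delta$ so that $\tau<1$. Choose $\varrho$ small enough for Lemma 2 and to force $pn/\beta\ge2$. Run the attack on the concatenation of the maps. In round $0$, freeze the $r$ bits of each map with the smallest $|\hat\mu_{i,0}|$, and freeze nothing afterwards.

*The frozen bits stay undecided.* Fix one map and let $S$ be its frozen set. By Lemma 2, except with probability $\beta$, at least $3pn/\beta\ge2r$ of its bits have $|\mu_{i,0}|<\beta$. The expected number of its bits that are not good is at most $bn\le\beta^2r$. So, except with probability $\beta$, there are at most $\beta r$ of them.

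When both events hold, at least $r$ bits have $|\hat\mu_{i,0}|\le\beta+b$. Every good bit of $S$ then has $|\mu_{i,J}|\le\beta+3b\le2\beta$. Hence, with probability at least $1-2\beta$,

$$\frac1r\sum_{i\in S}|\mu_{i,J}|\le3\beta.\tag{4}$$

*Undecided bits produce flips.* Suppose a random string $B$ satisfies $\frac1r\sum_{i\in S}|\mathbb EB_i|\le4\beta$. For any fixed string $c$, the number of disagreements on $S$ is at most $r$ and has mean at least $(1/2-2\beta)r$. Since $\beta r\ge pn$,

$$\mathbb P[d_H(c,B)>pn]\ge1/2-3\beta.\tag{5}$$

*Distortion.* Both $x$ and $y$ have conditional law $\mathcal N(z_J,\Sigma_J)$. Apply Markov's inequality to each. By Lemma 1(b), except with probability $2\beta$,

$$|x-y|\le2\sqrt{\operatorname{tr}\Sigma_J/\beta}\le340\,\beta^{-4}p\sqrt{\min\{mpn,d\}}.\tag{6}$$

Given the history, $y$ is independent of $x$. So (4)–(6) give success probability at least $1/2-7\beta$, which proves (a).

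*Amplification.* For (b), replace step 3 as follows. Put $x$ at a uniform position $\ell$ in a list of length $Q=\lceil\beta^{-4}\rceil$. Fill the other positions independently from $\mathcal N(z_J,\Sigma_J)$. Call two entries *far* if their strings differ in more than $pn$ bits. Using only the list, compute by bipartite matching a permutation $\pi$ that sends as many entries as possible to far entries. Output entry $\pi(\ell)$.

Given the history, the list is i.i.d. and $\ell$ is independent of it. Thus $\pi(\ell)$ is also uniform and independent of the list. The output has conditional law $\mathcal N(z_J,\Sigma_J)$, so exact stealth and (6) still hold.

Each empirical bit mean over the list has expected error at most $Q^{-1/2}\le\beta^2$. Under (4), a uniform list entry therefore satisfies the hypothesis of (5), except with probability $\beta$. Then every entry is far from at least $(1/2-3\beta)Q$ entries.

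Consider the bipartite graph of far pairs on two copies of the list. A vertex cover either contains a whole side, or misses a vertex on each side and contains both their neighborhoods. It therefore has size at least $(1-6\beta)Q$. By König's theorem there is a matching of this size. The total failure probability is at most $2\beta+\beta+6\beta+2\beta=\delta$. ∎

**Corollary.** *Fix $\delta\in(0,1/2)$ and $p\le p_\delta$. Every indistinguishable, sharp, decorrelated scheme with a public boundary admits a stealthy ppt removal attack with distortion $C_\delta p^{3/2}\sqrt n$ and success probability at least $1-\delta-\mathrm{negl}$.*

*Proof.* The attack and the test "$y$ defeats $F_1$" are efficient and do not use the key. Replacing the Gaussian input by a watermarked one thus changes the probability of this event negligibly. Sharpness turns the event into removal. ∎

## 5 Defense: Hiding the Boundary with Few Secret Bits

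Start from a scheme whose map is the sign map. Publish $K$ independent Haar orthogonal matrices $U_1,\dots,U_K$, and use $U_\kappa$ as the post-transformation of [1]. Thus $F_\kappa(x)=\operatorname{sign}(U_\kappa^{-1}x)$. We call this the *$K$-rotation scheme*. It adds only $\log_2K$ secret bits.

**Lemma 3.** *Fix $p\in(0,1/2)$ and let $K\le\mathrm{poly}(d)$. With probability $1-e^{-\Omega(d)}$ over $x\sim\gamma$ and the matrices, the following holds for all $\epsilon\le p\sqrt d/50$ and all $y$ with $|x-y|\le\epsilon$. The number of $\kappa$ with $d_H(F_\kappa(x),F_\kappa(y))>pd$ is at most $12288\,\epsilon^2/(p^3d)$.*

*Proof.* Put $a=p/4$ and $s^\kappa=U_\kappa^{-1}x$. Let $\omega(t)=t^{-2}$ for $|t|\ge a$, and $\omega(t)=0$ otherwise. A standard normal $t$ has $\mathbb P[|t|<a]\le p/5$ and $\mathbb E\,\omega(t)\le0.8/a$, and $a^2\omega\in[0,1]$. By Chernoff bounds, with probability $1-e^{-\Omega(d)}$ we have $|x|\ge\sqrt d/2$ and, for every $\kappa$,

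$$\#\{i:|s_i^\kappa|<a\}\le pd/2,\qquad \sum_i\omega(s_i^\kappa)\le2d/a .$$

Condition on such $x,s^1,\dots,s^K$. For $h\perp x$, define the quadratic form

$$Q_\kappa(h)=\sum_i\omega(s^\kappa_i)\,(U_\kappa^{-1}h)_i^2 .$$

Write $y=\alpha x+h$ with $h\perp x$. Then $\alpha\ge1/2$ and $|h|\le\epsilon$. Flipping bit $i$ of $F_\kappa$ requires $|(U_\kappa^{-1}h)_i|\ge|s^\kappa_i|/2$. So flipping more than $pd$ bits requires

$$Q_\kappa(h)\ge pd/8.\tag{7}$$

For a fixed unit vector $u\perp x$, the vectors $U_\kappa^{-1}u$ are independent and uniform on the unit spheres of $(s^\kappa)^\perp$. Restricted to $(s^\kappa)^\perp$, the diagonal form with weights $\omega(s_i^\kappa)$ has eigenvalues $\lambda_l\in[0,a^{-2}]$ with sum at most $2d/a$. Multiplying by an independent Gaussian radius and applying Jensen's inequality gives

$$\mathbb E\exp\Big(\tfrac{a^2(d-1)}4Q_\kappa(u)\Big)\le\prod_l(1-a^2\lambda_l/2)^{-1/2}\le e^{ad}.$$

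Hence, for a set $\mathcal K$ of $m$ indices,

$$\mathbb P\Big[\tfrac{a^2(d-1)}4\sum_{\kappa\in\mathcal K}Q_\kappa(u)\ge2mad+3d\Big]\le e^{-mad-3d}.$$

Take a union bound over $m\ge1$, the at most $K^m$ sets, and a $1/4$-net of at most $9^d$ unit vectors. Passing from the net to the sphere costs a factor $2$. With probability $1-e^{-\Omega(d)}$, every $\mathcal K$ and every $h\perp x$ then satisfy

$$\sum_{\kappa\in\mathcal K}Q_\kappa(h)\le\big(128|\mathcal K|/p+768/p^2\big)|h|^2 .$$

If $m$ indices satisfy (7), this gives $mpd/8\le mpd/16+768\epsilon^2/p^2$, as required. ∎

**Theorem 3.** *There are absolute constants $p_0,c,C>0$ such that the following holds for fixed $p\le p_0$, $n=d$ and polynomial $K$.*

*(a) Take any indistinguishable, sharp, decorrelated scheme with $K$ boundaries. For $\epsilon\ge Cp^{3/2}\sqrt d$, a stealthy ppt adversary wins the removal game with probability at least*

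$$c\,\min\Big\{1,\frac{\epsilon^2}{Kp^3d}\Big\}-\mathrm{negl}.$$

*For $\epsilon\ge Cp\sqrt d$, it wins with probability at least $1/3-\mathrm{negl}$.*

*(b) Take the $K$-rotation scheme built on an indistinguishable, well-behaved sign-based scheme. For $\epsilon\le p\sqrt d/50$, every ppt adversary wins with probability at most*

$$\frac1K\Big\lfloor\frac{C\epsilon^2}{p^3d}\Big\rfloor+\mathrm{negl}.$$

*Proof.* (a) Apply Theorem 2(a) with $\delta=1/6$ to the first $m$ maps, where $m\le K$ is the largest number the budget allows. Then

$$m\ge\min\big\{K,\lfloor\epsilon^2/(C_{1/6}^2p^3d)\rfloor\big\}\ge1,$$

and $m=K$ when $\epsilon\ge C_{1/6}\,p\sqrt d$. On Gaussian input the attack defeats $F_\kappa$ with probability at least $m/(3K)$. Transfer this to watermarked input as in the corollary.

(b) The scheme is well-behaved. So, up to negligible probability, winning requires more than $pd$ flips within distortion $\epsilon$. A distinguisher for the underlying scheme can choose the matrices and $\kappa$, run the adversary, and test this event. We may therefore replace all samples by independent Gaussians. After this replacement the adversary's view is independent of $\kappa$, and Lemma 3 bounds the fraction of indices for which the event occurs. ∎

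The scheme in (b) is indistinguishable and decorrelated, and it is sharp if the underlying scheme is. It then belongs to the class in (a), so the bounds match.

In their common range, holding the success probability below a small constant $\alpha$ takes

$$\log_2\frac{\epsilon^2}{\alpha p^3d}\pm O(1)$$

secret bits. Up to a fixed constant, the tolerated distortion grows by $\sqrt2$ per bit. It reaches the whitenoise order $p\sqrt d$ at $\log_2(1/(\alpha p))\pm O(1)$ bits.

## 6 Discussion

### 6.1 Scope

The removal statements concern hard-decision detectors. They do not cover detectors that weight bits by confidence, such as the implementation in [3]. A short secret index also gives little protection against an adversary who can test candidates on the detector.

### 6.2 Size of the Parameters

Theorem 1 holds for all $n$ with moderate distortion constants. Theorems 2 and 3 determine scaling laws, and their constants are too large to say anything about current image models.

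Lemma 2 needs $1/\operatorname{cor}(F)$ to be exponential in a power of $1/\tau$. This improves when $F(X)$ is exactly uniform. Then $H(\zeta_0,V')$ is subgaussian with variance proxy $1/n$, and the relative entropy of $(\zeta_0,Y')$ with respect to $(\zeta_0,V')$ is at most $\Lambda^2/(2\sin^2\sigma)$. The Donsker–Varadhan inequality replaces (3) by $\beta/20\le\Lambda/(\sqrt n\sin\sigma)$. For such maps, Theorem 2 holds once $n$ exceeds a multiple of $p^{-6}$ depending only on $\delta$.

## 7 Related Works

### 7.1 Latent Watermarks and Removal Attacks

Pseudorandom codes and their use in diffusion watermarks come from [2, 3]. The removal game, stealthiness, the attack on the sign map and the rotation defense are due to Lee et al. [1]. Lee and Chang [5] continue this line for adversaries with detector access. To our knowledge, these works give neither an attack on arbitrary public maps nor a bound on the secrecy needed.

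Gaussian isoperimetry implies that classifiers have nearby adversarial examples [8], and [9] compares random and adversarial noise under curvature assumptions. Computational concentration [10, 11] efficiently moves a random point into one fixed large set. Our target set depends on the point's own codeword, so those results do not apply directly. Applying Talagrand's transport inequality [12] to resample a fixed set of $\Theta(pn)$ bits gives distortion $O(\sqrt{pn})$, a factor $1/p$ above Theorem 2.

### 7.2 Techniques

The procedure in Section 4.1 is a discrete form of Eldan's stochastic localization [13], viewed as a sequence of noisy observations as in [14]. Steering localization to preserve constraints appears in [15, 16], and freezing constraints during a Gaussian walk appears in [17]. The flow in Lemma 2 is a Hamiltonian variant of the Maurey–Pisier rotation argument [18]. The added potential is what turns a bound on average into a bound at most points.

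## 8 Conclusion

Among undetectable hard-decision watermarks with decorrelated bits and one bit per dimension, no public map improves on the $p^{3/2}\sqrt d$ tolerance of the sign map by more than a constant, for small $p$ and large $d$. A single stealthy black-box attack handles all of them. Reaching the whitenoise order requires a secret boundary. Without detector access, about $\log_2(1/p)$ secret bits are necessary and sufficient for a fixed small success probability.
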